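# Minimax generalization bounds and algorithms for the effect of dosage over every convex model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well the effect of dosage can be learned from an observational study, given a class of response functions, an assignment mechanism and a counterfactual loss. We determine the minimax risk, up to logarithmic factors, for every bounded convex class and every assignment mechanism, without assuming overlap or smoothness. The losses include the errors in individual dose-response curves, conditional treatment effects and average curves, and the regret of a dosing rule. For squared errors the answer is a packing radius that combines the factual and counterfactual distances. For symmetric classes, minimizing one integral probability metric of the residuals attains it within a factor $\log n$, and this factor is necessary. Behind these results is a general theorem: for convex models and regret-type losses, the mutual information method for minimax lower bounds is tight up to logarithms.

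## 1 Introduction

Choosing a dose from observational records means predicting outcomes at doses a patient did not receive. Clinicians follow protocols, so many combinations of patient and dose are rare or absent. What can be learned about them depends jointly on how doses were assigned and on what is assumed about the response.

Bellot, Dhir and Prando [3], extending [25], bound the counterfactual error by the factual error plus an integral probability metric (IPM). The IPM measures the dependence between the dose and a representation of the covariates. For a fixed representation it does not shrink with the sample size, and no lower bound accompanies it. The underlying question therefore remains: *what is the smallest counterfactual error that any method can guarantee from $n$ records?*

Classical theory answers this for general classes in two cases. If error is measured under the factual distribution, the answer is given by metric entropy. If the target is one linear functional, it is given by a modulus of continuity. Counterfactual prediction falls under neither case, because its target is a function and its loss uses a different distribution from the data.

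This paper answers the question for all bounded convex classes. These include smoothness and kernel balls, bounded-norm ensembles of networks, and classes defined by monotonicity or concavity in the dose. The contributions are the following.

1. *Matching bounds.* Theorems 1 and 2 characterize the minimax risk for each class, design and loss. They cover both a known assignment mechanism and inference conditional on the observed assignments.
2. *A general principle.* Theorem 3 proves a converse to the mutual information lower bound for convex statistical models.
3. *Algorithms.* We give a procedure that attains the general bound. For symmetric classes, Theorem 4 shows that a single IPM objective suffices.

## 2 Preliminaries

A record consists of covariates $X$, a treatment-dosage pair $T$ and an outcome $Y$. Write $Z=(X,T)$ and call its law $P$ the *design*. The response function is $f(x,t)=\mathbb E[Y(t)\mid X=x]$, where $Y(t)$ is the potential outcome. We write $\|f\|_P^2=\int f^2dP$, and $|\cdot|$ for the Euclidean norm. Information is measured in nats, and $C$ denotes a universal constant.

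**Assumption 1** (Unconfoundedness and consistency). *The potential outcomes are independent of $T$ given $X$, and $Y=Y(T)$, so that $\mathbb E[Y\mid Z]=f(Z)$.*

**Assumption 2** (Convex model). *$|Y|\le2$, and $f$ lies in a known convex class $\mathcal F$ of measurable functions with values in $[-1,1]$.*

We do not assume overlap. Any error due to lack of identification is part of the risk.

### 2.1 Related work

When the loss is the statistical distance itself, entropy determines the minimax rate [4, 27]. Neykov [19] gives the form for arbitrary bounded convex sets in the Gaussian sequence model. For one linear functional of a convex model, two-point bounds are tight [9, 21]. This is the basis of minimax balancing for average effects [1, 13].

For function-valued targets under a change of distribution, sharp results use special structure. They cover smoothness classes [16], kernel classes [18], and ellipsoids under arbitrary designs [20]. Juditsky and Nemirovski [14] study estimators that minimize a polyhedral norm of the residuals, and prove near-optimality for ellitopes and spectratopes. The estimator in Theorem 4 has the same form, and we prove near-optimality for every bounded symmetric convex class.

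The closest general result is that of Chen et al. [7], building on [11]. For convex models they bound the sample complexity from below by the maximum of a decision-estimation term and a log-covering term, and from above by their product. Their result also covers interactive problems, but the gap can be quadratic. For non-interactive problems, Theorem 3 gives a single quantity that is tight up to logarithms. To our knowledge, neither this converse nor Theorem 2 was known.

Our proofs borrow several ideas: rate-distortion targets from [24], information projections from [8, 26], exponential weights from [6], and the replacement of a fixed point by a random iterate from [28]. Entropy duality [2] suggested Theorem 4 but is not used in its proof.

## 3 Minimax learning for counterfactual dosage prediction

### 3.1 Definitions and bounds on counterfactual error

**Definition 1** (Losses). *Let $\mathcal A$ be a finite set of decisions. A **regret-type loss** is a map $\ell:\mathcal F\times\mathcal A\to[0,B]$ such that $f\mapsto\ell(f,a)-\ell(f,b)$ is affine for all $a,b$. A **quadratic loss** is $\|\hat f-f\|_*^2$, where $\|\cdot\|_*$ is a seminorm induced by a semi-inner product and $\hat f$ is unrestricted.*

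No bound below depends on the size of $\mathcal A$. The main regret-type example takes $\mathcal A$ to be a set of dosing rules $a:x\mapsto t$, evaluated on a target population $p$:
$$\ell(f,a)=\max_{b\in\mathcal A}\int f(x,b(x))\,dp(x)-\int f(x,a(x))\,dp(x).\tag{1}$$
The three error measures of [3] are quadratic. For a target dose distribution $q$, they correspond to $\|f\|_*^2$ equal to
$$\iint f^2\,dp\,dq,\qquad \int\big(f(x,t_1)-f(x,t_2)\big)^2dp(x),\qquad \int\Big(\int f(x,t)\,dp(x)\Big)^2dq(t).$$
These are the error in individual curves (MISE), in a conditional treatment effect, and in the average curve (AMSE).

**Definition 2** (Minimax risks). *Take the infimum over randomized estimators of the worst expected loss over $f\in\mathcal F$ and outcome laws satisfying Assumptions 1 and 2. Denote it by*

- *$R_n(P)$, for $n$ independent records from a known design $P$;*
- *$R(\mathbf z)$, for independent outcomes at fixed points $\mathbf z=(z_1,\dots,z_n)$.*

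The second risk is conditional on the observed assignments, so it requires no knowledge of the propensity. Its loss may depend on $\mathbf z$; for example, $p$ and $q$ may be the empirical marginals. Let $P_n$ be the empirical distribution of $\mathbf z$, and let $P_H$ be that of a uniformly random subset $H$ of $\lceil n/2\rceil$ indices.

**Definition 3** (Information modulus). *For a finitely supported law $\mu$ on $\mathcal F$ with mean $\bar f$, let $V(\mu)=\mathbb E_\mu\|f-\bar f\|_P^2$. For real $N>0$, define*
$$\omega_N(P)=\sup_\mu\ \min\big\{\mathbb E\,\ell(f,a):\ f\sim\mu,\ \ I(f;a)\le N\,V(\mu)\big\},\tag{2}$$
*where the minimum is over joint laws of $(f,a)$ and $I$ is mutual information.*

This is the lower bound produced by the mutual information method [22]. It is nonincreasing in $N$, and it depends on the design only through the factual distances between members of $\mathcal F$. In Theorems 1–3 the lower bounds are standard and the upper bounds are new.

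**Theorem 1** (Minimax bound for regret-type losses). *Let $n\ge32$ and $L=\lceil3\log_2n\rceil$. Under Assumptions 1 and 2, for every regret-type loss, every $P$ and every $\mathbf z$,*
$$\omega_{n/3}(P)\le R_n(P)\le2(L+1)\,\omega_{n/(288L)}(P)+\frac{2B}{n^2},$$
$$\omega_{n/3}(P_n)\le R(\mathbf z)\le2(L+1)\,\mathbb E_H\,\omega_{n/(288L)}(P_H)+\frac{2B}{n^2}.$$

For independent records, $P_H$ is distributed as the empirical design of $\lceil n/2\rceil$ records. Passing to $H$ thus costs a factor two in sample size.

For the dosing regret (1), suppose $\mathcal F$ contains a function $f_0$ that does not depend on $t$. Shrinking $\mu$ towards $f_0$ by a factor $s$ multiplies regret by $s$ and $V$ by $s^2$. Hence $\omega_{N/K}\le\sqrt K\,\omega_N$ for $K\ge1$, and
$$\omega_n(P)\le R_n(P)\le C(\log n)^{3/2}\,\omega_n(P)+2B/n^2.$$

Theorem 1 also compares an observational study with a randomized trial.

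**Corollary 1** (Overlap on the class is enough). *Let $P'$ be a trial design such that $\|f-f'\|_{P'}^2\le W\|f-f'\|_P^2$ for all $f,f'\in\mathcal F$. For every regret-type loss and every positive integer $k\le n/(96WL)$,*
$$R_n(P)\le2(L+1)\,R_k(P')+2B/n^2.$$

This follows from Theorem 1, because (2) gives
$$\omega_{WN}(P)\le\omega_N(P').\tag{3}$$
The two designs may have disjoint supports, and $\mathcal F$ may be too large for $f$ itself to be learned.

For quadratic losses, the answer has a geometric form.

**Definition 4** (Counterfactual packing radius). *Let $\varepsilon_N(P)$ be the supremum of all $\varepsilon\ge0$ for which there exist $M\ge2$ and $f_1,\dots,f_M\in\mathcal F$ with*
$$\|f_i-f_j\|_*\ge\varepsilon\qquad\text{and}\qquad\|f_i-f_j\|_P^2\le\frac{\log M}{N}\qquad\text{for all }i\ne j.$$

**Theorem 2** (Minimax bound for quadratic losses). *Let $n\ge32$. Under Assumptions 1 and 2, for every quadratic loss, every $P$ and every $\mathbf z$,*
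$$\tfrac1{40}\,\varepsilon_n(P)^2\le R_n(P)\le C(\log n)^2\,\varepsilon_n(P)^2,$$
$$\tfrac1{40}\,\varepsilon_n(P_n)^2\le R(\mathbf z)\le C(\log n)^2\,\mathbb E_H\,\varepsilon_n(P_H)^2.$$

Restricting Definition 4 to $M=2$ gives the modulus of continuity of [9]. Taking $\|\cdot\|_*=\|\cdot\|_P$ gives the local entropy rate of [4, 19]. Theorem 2 joins the two. Up to logarithms, the only obstruction to counterfactual prediction is a set of responses that are far apart counterfactually and too close factually, given their number, to be told apart.

The argument extends beyond regression.

**Theorem 3** (The mutual information method is tight for convex models). *Let $\mathcal F$ be a set of probability distributions that is closed under finite mixtures, with $\kappa=\inf_g\sup_{f\in\mathcal F}\mathrm{KL}(f\|g)<\infty$. Let $R_n$ be the minimax risk for a regret-type loss, given $n$ independent draws from $f$. Define $\omega_n$ by (2), with $V(\mu)=\mathbb E_\mu\mathrm{KL}(f\|\bar f)$, the information in one draw. For all integers $n,L\ge1$,*
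$$\omega_n\le R_n,\qquad R_{2nL}\le2(L+1)\,\omega_n+2n\kappa B\,2^{-L}.$$

The last term is at most $2/n^2$ once $L\ge\log_2(n^3\kappa B)$. On a finite sample space, $\kappa$ is at most the logarithm of its size.

### 3.2 Algorithms that attain the bounds

For a distribution $p$ on $\mathcal A$ and $\lambda>0$, define
$$\Psi_\lambda(f,p)=-\lambda\log\sum_ap_a\,e^{-\ell(f,a)/\lambda}=\min_q\Big\{\sum_aq_a\ell(f,a)+\lambda\,\mathrm{KL}(q\|p)\Big\}.\tag{4}$$
The equality is the Gibbs variational formula. One can read $\Psi_\lambda$ as the loss of a learner who starts from $p$ and may buy advice about $f$ at a price of $\lambda$ per nat. We show that $O(N)$ observations allow this price to be doubled at a cost of $\omega_N$. After logarithmically many doublings, advice is too expensive to matter.

The key step converts counterfactual regret into factual error.

**Lemma 1** (Regret is paid for by factual improvement). *Fix $\lambda,N>0$ and a measurable $g$ with values in $[-1,1]$. There are a distribution $\pi_g$ on $\mathcal A$ and functions $\Gamma_ag$ with values in $[-1,1]$ such that, for all $f\in\mathcal F$ and $a\in\mathcal A$,*
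$$\Psi_\lambda(f,\pi_g)\le\ell(f,a)+\omega_N(P)+\lambda N\big(\|f-g\|_P^2-\|f-\Gamma_ag\|_P^2\big).\tag{5}$$

Thus, if a decision $a$ is much better than $\pi_g$, then $\Gamma_ag$ predicts observed outcomes better than $g$ does. The data can detect this.

**The procedure.** Fix integers $m,L,K$. Put $N=m/36$ and $\lambda_j=2^{j-L}B$. Start with $p=\pi_g$ for $g=0$ and $\lambda=\lambda_0$. In round $j=1,\dots,L$, use Lemma 1 with $\lambda=\lambda_j$ and repeat the following steps $m$ times.

1. Set $g^0=0$ and $g^{k+1}=\sum_ap_a\Gamma_ag^k$. Draw $k$ uniformly from $\{0,\dots,K-1\}$, put $g=g^k$, and store $\pi_g$.
2. Read a new record $(Z,Y)$ and update $p_a\propto p_a\exp\{-(Y-\Gamma_ag(Z))^2/18\}$.

At the end of the round, replace $p$ by the average of the $m$ stored distributions. After round $L$, output $a\sim p$. In the conditional setting, read the records in random order, and at each step take $P$ to be the empirical design of the unread records.

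For symmetric classes and quadratic losses, a simpler estimator has a sharper guarantee. Write $f(\mathbf z)=(f(z_i))_{i\le n}$ and $\mathbf Y=(Y_i)_{i\le n}$.

**Theorem 4** (One IPM is nearly minimax). *Let $n\ge32$, and suppose Assumptions 1 and 2 hold with $\mathcal F=-\mathcal F$. For every quadratic loss and every $\mathbf z$, there is a set of weights $\mathcal W\subset\mathbb R^n$, not depending on the outcomes, with the following property. Put*
$$S(v)=\sup_{w\in\mathcal W}\Big|\sum_iw_iv_i\Big|.$$
*Any estimator $\hat f\in\mathcal F$ that minimizes $S(\mathbf Y-\hat f(\mathbf z))$ to within $1$ satisfies*
$$\mathbb E\|\hat f-f\|_*^2\le C\log n\cdot\varepsilon_n(P_n)^2\le40C\log n\cdot R(\mathbf z).$$

The objective is an IPM between the signed measures formed by the observed and the fitted outcomes. Its test class $\mathcal W$ is tailored to the model, the design and the loss.

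### 3.3 Contrast with doubly robust estimation

It is argued in [3] that average and individual dose-response curves can call for different training objectives. For symmetric convex models, one objective serves both.

**Corollary 2** (Simultaneous optimality). *In Theorem 4, one set $\mathcal W$ can be chosen so that the conclusion holds for two given quadratic losses at once, for example MISE and AMSE.*

The two radii in Theorem 2 also measure the value of knowing the propensity. Let $\mathcal F$ contain all measurable functions bounded by one. Let $\|f\|_*=|\int f\,dQ|$, where $Q$ is atomless and $dQ/dP\le W$. An admissible packing has $(M-1)^2\varepsilon^2\le W(\log M)/n$, so $\varepsilon_n(P)^2\le W/n$. In contrast, $\varepsilon_n(P_n)=2$, as shown by two functions that vanish on the sample and equal $\pm1$ elsewhere. This is the phenomenon of Robins and Ritov [23].

Doubly robust and higher-order methods [5, 12, 15, 17] work between these two settings by restricting an unknown propensity. Such joint models are generally not convex, and our theorems do not characterize them.

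## 4 Examples

The calculations for Sections 4.2 and 4.3 are in Appendix B.

### 4.1 Conditional effects with an arbitrary baseline

Let $f(x,t)=b(x)+h(x,t)$. Here $b$ is any measurable function bounded by $1/2$, and $h$ lies in a convex class $\mathcal H$ bounded by $1/2$. Suppose the quadratic loss depends only on contrasts between doses. Then
$$\|f-f'\|_P^2\ge\mathbb E\,\mathrm{Var}\big((h-h')(X,T)\mid X\big),$$
with equality when each baseline is chosen as $-\mathbb E[h(X,T)\mid X]$. So $\varepsilon_n(P)$ equals the packing radius of $\mathcal H$ with the right side as squared factual distance. For a known design, Theorem 2 therefore gives the minimax error for every convex effect class, even where doses are assigned almost deterministically.

### 4.2 A logarithm is necessary

Take $n$ distinct points, let $\mathcal F=[-1,1]^n$, and let $\|f\|_*^2=\sum_{i\le n}f(z_i)^2/i$. Then
$$\varepsilon_n(P_n)^2\le3,\qquad R(\mathbf z)\ge\tfrac34\log n.$$
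So no estimator can improve on the factor $\log n$ in the first inequality of Theorem 4.

### 4.3 Convexity is necessary

For every $n$ there are a finite, nonconvex class, a design and a quadratic loss with $\varepsilon_n(P)=0$ and $R_n(P)\ge1/2$.

## 5 Conclusion

For bounded convex response classes, the best possible counterfactual generalization bound is determined up to logarithms by the factual distances and the loss. The same principle holds for convex statistical models in general.

The results have limits. The class and the loss must be known, and we make no claim of computational efficiency. The logarithmic factors matter when the rate is itself logarithmic. We do not know whether $(\log n)^2$ in Theorem 2 can be lowered to $\log n$.

# Appendix

- Appendix A proves Lemma 1, the four theorems and Corollary 2.
- Appendix B verifies the examples.

## A Proofs

We use the minimax theorem of [10] in the following form. Let $U$ be compact and convex, and let $U'$ be convex. If $\varphi$ is continuous and convex in $u$ and concave in $u'$, then $\min_U\sup_{U'}\varphi=\sup_{U'}\min_U\varphi$.

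Sections A.1–A.3 treat two settings together.

| | Regression | Distributions (Theorem 3) |
|---|---|---|
| Centers $g$ | measurable functions into $[-1,1]$ | all probability distributions |
| Divergence $D(f,g)$ | $\lVert f-g\rVert_P^2$ | $\mathrm{KL}(f\Vert g)$ |
| Initial center $g^0$ | $0$ | any $g^0$ with $\sup_fD(f,g^0)<\infty$ |
| Bound $\kappa_0$ on $D(f,g^0)$ | $1$ | $\sup_fD(f,g^0)$ |
| Constant $c$ | $18$ | $1$ |

In both settings, every finitely supported $\mu$ with mean $\bar f$ satisfies
$$\mathbb E_\mu D(f,g)=\mathbb E_\mu D(f,\bar f)+D(\bar f,g)=V(\mu)+D(\bar f,g).\tag{6}$$

### A.1 Proof of Lemma 1

We prove (5) with $D$ in place of squared distances, for any center $g$ with $\sup_fD(f,g)<\infty$.

*Step 1: the distribution $\pi_g$.* Fix $\mu$. Take a joint law attaining the minimum in (2), and let $p$ be its marginal on $\mathcal A$. Use the conditional law of $a$ given $f$ as $q$ in (4). By (6),
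$$\mathbb E_\mu\Psi_\lambda(f,p)\le\mathbb E\,\ell(f,a)+\lambda I(f;a)\le\omega_N+\lambda N\,\mathbb E_\mu D(f,g).$$
The function $\Psi_\lambda(f,\cdot)$ is convex and continuous on the simplex. The minimax theorem therefore gives a single $\pi_g$ with
$$\Psi_\lambda(f,\pi_g)\le\omega_N+\lambda N\,D(f,g)\qquad\text{for all }f\in\mathcal F.\tag{7}$$

*Step 2: the center $\Gamma_ag$.* Fix $a$ and define
$$h(f)=\frac{\Psi_\lambda(f,\pi_g)-\ell(f,a)-\omega_N}{\lambda N}.$$
This function is bounded. It is also concave, because
$$\Psi_\lambda(f,\pi_g)-\ell(f,a)=-\lambda\log\sum_b\pi_g(b)\,e^{-(\ell(f,b)-\ell(f,a))/\lambda}$$
and the exponents are affine in $f$.

Put $J(f)=D(f,g)-h(f)$. By (7) and $\ell\ge0$, we have $J_*:=\inf_{\mathcal F}J\ge0$. For $f,f'\in\mathcal F$ and $s\in(0,1)$, the point $f_s=(1-s)f'+sf$ lies in $\mathcal F$. By (6) and the concavity of $h$,
$$J_*\le J(f_s)\le(1-s)J(f')+sJ(f)-(1-s)D(f',f_s)-sD(f,f_s).\tag{8}$$

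Choose $f^{(k)}\in\mathcal F$ with $J(f^{(k)})\le J_*+k^{-2}$. Taking $s=1/2$ in (8) shows that this sequence is Cauchy in $L^2(P)$ in the regression setting. In the other setting it is Cauchy in total variation, by Pinsker's inequality. Let $\Gamma_ag$ be its limit, which is a center.

Now apply (8) with $f'=f^{(k)}$ and $s=1/k$. This gives $D(f,f_s)\le J(f)-J_*+1/k$. As $k\to\infty$, $f_s$ converges to $\Gamma_ag$. By lower semicontinuity of $D$,
$$D(f,\Gamma_ag)\le J(f)=D(f,g)-h(f),$$
which is (5). ∎

### A.2 Analysis of the procedure

Put $N=m/(2c)$. In the distribution setting, step 2 of the procedure is the Bayes update
$$p_a\leftarrow p_a\,\frac{d\Gamma_ag^k}{dg^{k+1}}(O),$$
where $O$ is the new observation. Since $h$ is bounded and $D$ is convex in its second argument, all divergences along the $K$ iterates are uniformly bounded. Hence Lemma 1 applies to each iterate, and the log-ratios below are integrable.

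After each update we round $p$ to a rational probability vector, changing each entry by a factor within $e^{\pm\eta}$. Only countably many centers then occur, so the procedure is measurable. Within a round, the support of $p$ is almost surely constant.

In the regression setting the design may change between steps. We require only that, given the past, the next $Z$ has the law $P_i$ used at that step and its outcome has mean $f(Z)$.

**Lemma 2.** *Suppose $\mathbb E\,\omega_N(P_i)\le\bar\omega$ at every step; in the distribution setting let $\bar\omega=\omega_N$. The procedure uses $mL$ observations, and its expected loss is at most*
$$2(L+1)\bar\omega+2N\kappa_0B\,2^{-L}+2LBN(c\eta+\kappa_0/K).$$

*Proof.* Fix the true $f$.

*One step.* Consider a step of round $j$, with weights $p$ before the update and $p^+$ after it. Given the past and $k$, every $a$ in the support of $p$ satisfies
$$\mathbb E\log\frac{p_a^+}{p_a}\ge\frac{D(f,g^{k+1})-D(f,\Gamma_ag^k)}{c}-\eta.\tag{9}$$
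For the Bayes update this is the definition of relative entropy.

For regression, $u\mapsto e^{-(y-u)^2/18}$ is concave on $|y-u|\le3$. So the normalizing constant of the update is at most $e^{-(Y-g^{k+1}(Z))^2/18}$. Taking logarithms and expectations gives (9).

Next average over $k$. The differences $D(f,g^k)-D(f,g^{k+1})$ telescope, so their average is at most $\kappa_0/K$. Combining this with (5) and (9) gives, conditionally on the past,
$$\mathbb E\,\Psi_{\lambda_j}(f,\pi_g)\le\ell(f,a)+\omega_N(P_i)+\lambda_jNc\ \mathbb E\log\frac{p_a^+}{p_a}+\zeta,\tag{10}$$
where $\zeta=BN(c\eta+\kappa_0/K)$.

*One round.* Let $p^{(j-1)}$ be the distribution that enters round $j$, and let $p^{(j)}$ be the average that leaves it. Let $q$ attain the minimum in (4) for $\Psi_{\lambda_{j-1}}(f,p^{(j-1)})$. It is determined at the start of the round.

Average (10) over $a\sim q$ and over the $m$ steps. The logarithms telescope. If $p^{\rm end}$ denotes the weights after the last update, their $q$-weighted sum is
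$$\mathrm{KL}(q\|p^{(j-1)})-\mathrm{KL}(q\|p^{\rm end})\le\mathrm{KL}(q\|p^{(j-1)}).$$
This sum is multiplied by $\lambda_jNc/m=\lambda_{j-1}$. Since $\Psi$ is convex in its second argument, we obtain
$$\mathbb E\,\Psi_{\lambda_j}(f,p^{(j)})\le\mathbb E\,\Psi_{\lambda_{j-1}}(f,p^{(j-1)})+\bar\omega+\zeta.$$

*The two ends.* By (7), $\Psi_{\lambda_0}(f,p^{(0)})\le\bar\omega+N\kappa_0B2^{-L}$. At the other end, $\lambda_L=B$. Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\Psi_B(f,p)\ge\frac12\sum_ap_a\ell(f,a)$. Summing over the rounds proves the lemma. ∎

The last term in Lemma 2 vanishes as $\eta\to0$ and $K\to\infty$. It can therefore be dropped when bounding a minimax risk.

### A.3 Proofs of Theorems 1 and 3

*Lower bounds.* In the regression setting take $Y\in\{-2,2\}$ with $\Pr(Y=2\mid Z)=\frac12+\frac14f(Z)$. Bounding relative entropy by the $\chi^2$-divergence gives
$$\mathrm{KL}(\text{data under }f\,\|\,\text{data under }g)\le\tfrac n3\|f-g\|_P^2.\tag{11}$$
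In the conditional setting the same holds with $P_n$ in place of $P$.

Let $f\sim\mu$. By data processing and (11) with $g=\bar f$, every estimator satisfies $I(f;a)\le\frac n3V(\mu)$. Its average loss is therefore at least the minimum in (2) with $N=n/3$. Taking the supremum over $\mu$ gives the lower bounds of Theorem 1. For Theorem 3 the same argument gives $I(f;a)\le nV(\mu)$.

*Upper bound in Theorem 3.* Apply Lemma 2 with $m=2n$, and let $\kappa_0$ decrease to $\kappa$.

*Upper bounds in Theorem 1.* Take $m=\lfloor n/(2L)\rfloor$. Since $n\ge32$, we have $m\ge1$, and hence $n/(144L)\le N\le n$. Also $2^{-L}\le n^{-3}$. For a known design, Lemma 2 gives the result.

In the conditional setting, let $H$ be the last $\lceil n/2\rceil$ indices of the random order. At most $n/2$ records are read, so the unread set always contains $H$. Therefore $\|\cdot\|_{P_H}^2\le2\|\cdot\|_{P_i}^2$, and (3) gives $\omega_N(P_i)\le\omega_{N/2}(P_H)$. Apply Lemma 2 with $\bar\omega=\mathbb E_H\,\omega_{n/(288L)}(P_H)$. ∎

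### A.4 Proof of Theorem 2

**Lemma 3.** *For any design, write $\varepsilon_N=\varepsilon_N(P)$.*

1. *For $K\ge1$, $\varepsilon_{N/K}\le\sqrt K\,\varepsilon_N$.*
2. *For $f,f'\in\mathcal F$, $\|f-f'\|_*^2\le\varepsilon_N^2\max\{1,\,N\|f-f'\|_P^2/\log2\}$.*
3. *If $\varepsilon>\varepsilon_N$, a subset of $\mathcal F$ with squared factual diameter at most $d$ has an $\varepsilon$-net in $\|\cdot\|_*$ of size at most $e^{Nd}$.*

*Proof.* For (1), shrink a packing towards one of its members by the factor $K^{-1/2}$. For (2), shrink $f$ towards $f'$ until the pair is admissible in Definition 4. For (3), an $\varepsilon$-separated subset of size $M>e^{Nd}$ would be admissible, contradicting $\varepsilon>\varepsilon_N$. A maximal separated subset is therefore the required net. ∎

**Lemma 4.** *Let $\mathcal A\subset\mathcal F$ be a finite $\delta$-net of $\mathcal F$ in $\|\cdot\|_*$, and let $\ell(f,a)=\|f-a\|_*^2$. This loss is of regret type, and $\omega_N(P)\le2\delta^2+84\,\varepsilon_N(P)^2$ for all $N$ and $P$.*

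*Proof.* The loss is bounded, and differences of squared distances are affine in $f$. Fix $\varepsilon>\varepsilon_N$, $\lambda>0$, and $\mu$ with mean $\bar f\in\mathcal F$. Put $u(f)=N\|f-\bar f\|_P^2$. We construct $p$ such that
$$\Psi_\lambda(f,p)\le2\delta^2+7\varepsilon^2+12\lambda u(f)\qquad\text{for all }f\in\mathcal F.\tag{12}$$

Suppose $\lambda\le\varepsilon^2$. For each integer $k\ge1$, the set $\{u\le k\}$ has an $\varepsilon$-net of size at most $e^{4k}$, by Lemma 3(3). Move each net point to a nearest element of $\mathcal A$ and give it mass $e^{-5k}$. The total mass is below one; place the remainder anywhere. Choosing $k$ with $u(f)\le k\le u(f)+1$ gives
$$\Psi_\lambda(f,p)\le(\delta+\varepsilon)^2+5\lambda(u(f)+1),$$
which implies (12).

Suppose $\lambda>\varepsilon^2$. Let $p$ be the point mass at an element of $\mathcal A$ nearest to $\bar f$. By Lemma 3(2), $\Psi_\lambda(f,p)\le2\delta^2+2\varepsilon^2(1+2u(f))$, which again implies (12).

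Average (12) over $\mu$ and use (4). For any conditional laws $q_f$ of $a$ given $f$, we have $I(f;a)\le\mathbb E\,\mathrm{KL}(q_f\|p)$. So for every $\lambda>0$,
$$\min_{(q_f)}\big\{\mathbb E\,\ell(f,a)+\lambda\big(I(f;a)-12NV(\mu)\big)\big\}\le2\delta^2+7\varepsilon^2.$$
The expression is continuous and convex in $(q_f)$ and affine in $\lambda$. By the minimax theorem, the supremum of the left side over $\lambda$ equals the constrained minimum in (2) at index $12N$. Hence $\omega_{12N}\le2\delta^2+7\varepsilon_N^2$. Replace $N$ by $N/12$ and apply Lemma 3(1). ∎

*Lower bounds.* Take an admissible packing with separation $\varepsilon$, and draw $f$ uniformly from it. By (11), the data carry at most $\frac13\log M$ nats about $f$. Decode an estimator to the nearest member of the packing, and let $s$ be the probability of success.

Fano's inequality gives $(s-\frac13)\log M\le h_2(s)$, where $h_2$ is the binary entropy. If $s\ge0.9$, the left side exceeds $0.39$ and the right side is below $0.33$. So decoding fails with probability at least $0.1$. On that event the error is at least $\varepsilon/2$, and the risk is at least $\varepsilon^2/40$.

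*Upper bounds.* Let $\varepsilon$ denote $\varepsilon_n(P)$ or $\varepsilon_n(P_n)$, according to the setting. By Lemma 3(2), the squared $\|\cdot\|_*$-diameter of $\mathcal F$ is at most $6n\varepsilon^2$. In the conditional setting, $\|\cdot\|_{P_H}^2\le2\|\cdot\|_{P_n}^2$ and Lemma 3(1) give $\varepsilon\le\sqrt2\,\varepsilon_n(P_H)$. We may therefore assume $0<\varepsilon<\infty$.

By Lemma 3(3), $\mathcal F$ has a finite $2\varepsilon$-net $\mathcal A$. Apply Theorem 1 with $B=6n\varepsilon^2$. For $\tilde P=P$ or $\tilde P=P_H$, Lemmas 4 and 3(1) give
$$\omega_{n/(288L)}(\tilde P)\le8\varepsilon^2+CL\,\varepsilon_n(\tilde P)^2.$$
Both upper bounds follow. ∎

### A.5 Proofs of Theorem 4 and Corollary 2

Write $\varepsilon=\varepsilon_n(P_n)$. As above, we may assume $0<\varepsilon<\infty$. Symmetry and convexity give $0\in\mathcal F$. Let $G$ be a standard Gaussian vector in $\mathbb R^n$. Call a finitely valued random element $\theta$ of $\mathcal F$ *dominated* if
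$$\mathbb E\,S(\theta(\mathbf z))^2\le\mathbb E\,S(G)^2\qquad\text{for every seminorm }S\text{ on }\mathbb R^n.$$

**Lemma 5.** *Every dominated $\theta$ satisfies $\mathbb E\|\theta\|_*^2\le C_0\,\varepsilon^2\log n$, for a universal constant $C_0$.*

*Proof.* We construct dominated elements $\theta_0=\theta,\theta_1,\dots$. Put $v_j=\mathbb E|\theta_j(\mathbf z)|^2$, so that $v_0\le n$. Stop at the first $J$ with $v_J<16\log(2n)$.

Suppose we have not stopped at $j$. By Lemma 3(1), $9\varepsilon>\varepsilon_{n/64}(P_n)$. By Lemma 3(3), the set $\{f\in\mathcal F:|f(\mathbf z)|^2\le v_j\}$ therefore has a $9\varepsilon$-net of size at most $e^{v_j/16}$. Let
$$s=\max\big\{1,\lceil|\theta_j(\mathbf z)|/\sqrt{v_j}\,\rceil\big\}.$$
Then $s\in\{1,\dots,n\}$ and $\mathbb Es^2\le4$. The function $\theta_j/s$ lies in the set above. Let $b$ be a nearest net point to it, and define
$$\theta_{j+1}=\mathbb E[\theta_j\mid s,b].$$
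This element lies in $\mathcal F$ by convexity, and it is dominated by Jensen's inequality. Conditional expectation is an orthogonal projection, so
$$\mathbb E\|\theta_j\|_*^2-\mathbb E\|\theta_{j+1}\|_*^2=\mathbb E\|\theta_j-\theta_{j+1}\|_*^2\le\mathbb E\|\theta_j-sb\|_*^2\le324\,\varepsilon^2.\tag{13}$$

The vector $\theta_{j+1}(\mathbf z)$ takes at most $M=ne^{v_j/16}$ values. Let $u_l$ be the unit vectors along its nonzero values, and apply domination to $S(x)=\max_l|\langle u_l,x\rangle|$. Since $\mathbb Ee^{\langle u_l,G\rangle^2/4}=\sqrt2$, Jensen's inequality gives
$$v_{j+1}\le\mathbb E\max_l\langle u_l,G\rangle^2\le4\log(2M)=\frac{v_j}4+4\log(2n)\le\frac{v_j}2.$$
Thus $J\le\log_2n$. By Lemma 3(2) with $f'=0$, we have $\mathbb E\|\theta_J\|_*^2\le\varepsilon^2(1+v_J/\log2)$. Adding (13) over $j<J$ proves the lemma. ∎

*Choosing the IPM.* Let $\mathcal K$ be the set of squared seminorms $S^2$ with $\mathbb E\,S(G)^2\le1$. This set is convex.

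Every such $S$ has the form $\sup_{w\in\mathcal W}|\langle w,\cdot\rangle|$, and each $w\in\mathcal W$ satisfies $|w|^2=\mathbb E\langle w,G\rangle^2\le1$. So $S$ is $1$-Lipschitz. By the Arzelà–Ascoli theorem and dominated convergence, $\mathcal K$ is compact under locally uniform convergence.

Put $r^2=2C_0\varepsilon^2\log n$ and $\mathcal F_r=\{f\in\mathcal F:\|f\|_*\ge r\}$. By Lemma 5, no finitely supported law $\mu$ on $\mathcal F_r$ is dominated. Rescaling a seminorm that witnesses this, we find $S^2\in\mathcal K$ with $\mathbb E_\mu S(f(\mathbf z))^2>1$.

By the minimax theorem, a single $S^2\in\mathcal K$ satisfies $S(f(\mathbf z))\ge1$ on all of $\mathcal F_r$. If $\mathcal F_r$ is empty, take $S=0$. For $f\in\mathcal F_r$, the function $rf/\|f\|_*$ also lies in $\mathcal F_r$. Hence
$$\|f\|_*\le r\max\{1,S(f(\mathbf z))\}\qquad\text{for all }f\in\mathcal F.\tag{14}$$

*The risk.* A measurable approximate minimizer exists, since $\{f(\mathbf z):f\in\mathcal F\}$ has a countable dense subset. Let $\xi=\mathbf Y-f(\mathbf z)$. The definition of $\hat f$ gives $S\big((\hat f-f)(\mathbf z)\big)\le2S(\xi)+1$. Apply (14) to $(\hat f-f)/2$, which lies in $\mathcal F$:
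$$\|\hat f-f\|_*\le2r\,(1+S(\xi)).$$

The $\xi_i$ are independent, centered and bounded by $3$. So $\xi=3\,\mathbb E[\sigma\mid\xi]$ for a suitable vector $\sigma$ of independent uniform signs. We may also couple $\sigma$ with $G$ so that $\sigma=\sqrt{\pi/2}\,\mathbb E[G\mid\sigma]$. Two applications of Jensen's inequality give $\mathbb E\,S(\xi)^2\le9\pi/2$. This proves the first inequality of Theorem 4. The second is the lower bound of Theorem 2.

For Corollary 2, let $S_1$ and $S_2$ be the seminorms constructed for the two losses, and take $S^2=(S_1^2+S_2^2)/2$. Then $S^2\in\mathcal K$, and (14) holds for each loss with its own $r$ multiplied by $\sqrt2$. ∎

## B Calculations for the examples

**Section 4.2.** Give the values $f(z_i)$ independent uniform signs, and use the two-valued outcomes of Section A.3. Each value has posterior variance $3/4$. Hence $R(\mathbf z)\ge\frac34\sum_{i\le n}1/i\ge\frac34\log n$.

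Now take an admissible packing of size $M$, and put $k=\lfloor\frac12\log M\rfloor$. For each $i\le\min(k,n)$, cut the range of coordinate $i$ into at most $3\sqrt{k/i}$ intervals of length at most $\sqrt{i/k}$. The number of resulting cells is at most $(3\sqrt e)^k<M$, so two members of the packing share a cell. Their difference $\Delta$ has $|\Delta|^2\le\log M$. The first $k$ coordinates contribute at most $1$ to $\|\Delta\|_*^2$, so
$$\|\Delta\|_*^2\le1+\frac{\log M}{k+1}\le3.$$

**Section 4.3.** Let $P$ be uniform on $\{0,1\}^{n+1}$, and add one point $z_0$ outside its support. For $\sigma\in\{0,1\}^{n+1}$, define $f_\sigma(z)=(-1)^{\sigma\cdot z}$ and $f_\sigma(z_0)=(-1)^{\sigma_1}$. Let $\|f\|_*=|f(z_0)|$.

A packing with positive separation has $M=2$. Distinct functions have squared factual distance $2$, which exceeds $(\log2)/n$. Hence $\varepsilon_n(P)=0$.

Draw $\sigma$ uniformly. By a union bound over nonempty subsets of the sample, the first coordinate vector lies in the mod-2 span of $Z_1,\dots,Z_n$ with probability at most $1/2$. Outside this event, $\sigma_1$ is uniform given the data, so the conditional squared error is at least $1$. Hence $R_n(P)\ge1/2$. ∎
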